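# Sharp Constants for Rounding Multi-commodity Flows to Edge-Disjoint Paths in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a multi-commodity flow of value $y^*$, with weights at most 1, in a graph with $m$ edges and on paths of at most $d$ edges. Baveja and Srinivasan showed that it can be rounded to edge-disjoint paths at a loss of $O(d)$, $O(1+m/y^*)$ or $O(\sqrt m)$. We determine the leading constant in all three bounds for undirected graphs. The worst-case losses are asymptotic to $d/2$, $m/(2y^*)$ and $\sqrt{m/2}$, as $d$, $m/y^*$ and $m$ respectively grow. A triangular piece of the honeycomb lattice gives the lower bounds, and randomized polynomial-time algorithms match them. For unit weights, the worst integrality gap on $m$ edges is $\sqrt{m/2}+O(1)$. For unsplittable flow with uniform capacities, the losses are asymptotic to $d$ and $\sqrt{2m}$.

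**Key words and phrases.** Disjoint paths, integrality gap, multicommodity flow, unsplittable flow, rounding, local search.

## 1 Introduction

Many algorithms for routing connection requests first solve a multi-commodity flow relaxation and then round its solution. Baveja and Srinivasan (2000) bounded the loss in this step in terms of the number of edges and the length of the flow paths. They observed that a grid example makes their bounds tight up to constant factors. We ask exactly how far these bounds can be improved, and which networks are the worst.

**Notation.** Graphs are undirected and may have parallel edges. We let $m$ be the number of edges, $f$ a generic edge, and $\delta_H(S)$ the set of edges of $H$ with exactly one end in $S$. For paths $P$ and $Q$, $|P\cap Q|$ counts common edges. Logarithms are to the base 2.

**(i) Edge-disjoint paths.** We are given $k$ pairs $(s_i,t_i)$ of distinct vertices, each pair joined by some path. The pairs have weights $w_i>0$, with $\max_i w_i=1$. A *routing* connects some of the pairs by edge-disjoint paths, and $\alpha$ is the largest weight of a routing. We write $y^*$ for the value of a given feasible fractional solution, and $d$ for the length of its longest flow path. A routing of weight $W$ has *loss* $y^*/W$.

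Theorems 3.1 and 3.2 and Corollary 3.1 of Baveja and Srinivasan (2000) give losses $O(1+m/y^*)$, $O(d)$ and $O(\sqrt m)$. The best earlier constants that we know of come from treating the flow paths as an arbitrary set system. The theorem of Füredi, Kahn and Seymour (1993), made algorithmic by Chan and Lau (2012), gives loss $d+O(1)$. Turán-type arguments give leading constant 1 in the other two bounds. The $O(\sqrt n)$ bound of Chekuri, Khanna and Shepherd (2006), for $n$ vertices, is stronger on dense graphs, but the extremal graphs here are sparse.

The standard lower bound is the grid of Garg, Vazirani and Yannakakis (1997); see also Appendix D of Chuzhoy and Li (2012). Its half-integral flow has $y^*=k/2$, $d\sim2k$ and $m\sim3k^2/2$. We improve both the lower and the upper bounds until they meet. The leading terms are as follows.

| Parameter | Grid lower bound | Set-system upper bound | This paper (both bounds) |
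|---|---|---|---|
| $d$ | $d/4$ | $d$ | $d/2$ |
| $m/y^*$ | $m/(6y^*)$ | $m/y^*$ | $m/(2y^*)$ |
| $m$ | $\sqrt{m/6}$ | $\sqrt m$ | $\sqrt{m/2}$ |

An algorithm that only selects among the given flow paths can be forced to lose a factor of $d-1$ (Proposition 3.1). Ours therefore makes detours, of $O(d^{5/6})$ edges per path.

**(ii) Unsplittable flow.** In the uniform-capacity unsplittable flow problem (UCUFP), pair $i$ has a demand $\rho_i\in(0,1]$, and the demands routed through an edge must total at most 1. The set-system bound here is $2d+O(1)$ (Parekh (2011)). We show that the worst-case losses are asymptotic to $d$ and $\sqrt{2m}$.

Our main tool is Theorem 4.1. It concerns a large flow in which no two paths can be made edge-disjoint by short detours. In such a flow, two random paths share nearly *two* edges on average, although mere intersection guarantees only one.

Several ingredients come from earlier work. The crossing pattern of our example is modeled on the line arrangements of Füredi and Palásti (1984). The role of degree three in obstructing two edge-disjoint paths goes back to Seymour (1980) and Thomassen (1980). Our partition of the graph is in the style of the well-linked decompositions of Chekuri, Khanna and Shepherd (2005). The double counting in our local search is that of Fajtlowicz (1978) and Hurkens and Schrijver (1989); the factor of about $d/2$ in the latter work is relative to the integral optimum, not the fractional one. To handle weights we adapt the greedy fractional coloring of Molloy and Reed (2002), and to pass from $d$ to $m$ we adapt Motzkin and Straus (1965).

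Section 2 sets up the relaxation and some tools. Section 3 presents the lower bounds, Section 4 the intersection theorem, and Section 5 the rounding algorithms. Section 6 concludes.

## 2 Multi-commodity flow relaxation and tools

A *flow* $x$ gives a *mass* $x_P>0$ to each of finitely many paths. Let $|x|=\sum_Px_P$. Define the loads and the *energy* of $x$ by

$$\ell_x(f)=\sum_{P\ni f}x_P,\qquad \ell_x(P)=\sum_{f\in P}\ell_x(f),\qquad \mathcal E(x)=\sum_f\ell_x(f)^2=\sum_{P,Q}x_Px_Q|P\cap Q|.$$

Pairs of paths are always ordered, and may have $P=Q$. The mass of the pair $(P,Q)$ is $x_Px_Q$.

A fractional solution is a flow on $(s_i,t_i)$-paths, with edge loads at most 1 and mass at most 1 for each $i$. Its value is $y^*=w(x)=\sum_Pw_Px_P$, where $w_P$ is the weight of the pair served by $P$.

For the upper bounds, we move each $s_i$ to a new leaf attached to its old position. Edge-disjoint paths then serve different pairs, and the load constraints imply the remaining constraints. Path lengths grow by one, which affects none of our asymptotic statements. We let $m$ count only the original edges, so every fractional solution satisfies

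$$\mathcal E(x)\le m+|x|. \tag{1}$$

We start with two standard bounds.

**Lemma 2.1** *Let $x$ be a fractional solution on paths of at most $d$ edges, leaf edges included. (i) A routing of weight at least $w(x)/d$ can be found in polynomial time. (ii) Some routing connects at least $|x|^2/\mathcal E(x)$ pairs.*

**Proof:** (i) Select paths greedily in order of decreasing weight. Each selected path eliminates mass at most $d$.

(ii) Give each $P$ an independent exponential clock of rate $x_P$. Keep $P$ if its clock rings first among the paths that share an edge with it. This has probability at least $x_P/\ell_x(P)$. By Cauchy–Schwarz, $\sum_Px_P/\ell_x(P)\ge|x|^2/\mathcal E(x)$. ■

We use two published results. The first is the bound on important cuts (Cygan et al. (2015), Section 8.2).

**Theorem 2.1** *Let $z\ne c$ be vertices of a graph $H$. Let $\mathcal A$ be the family of sets $A$ with $z\in A$, $c\notin A$ and $|\delta_H(A)|\le j$. There are at most $4^j$ members of $\mathcal A$ such that every connected member of $\mathcal A$ is contained in one of them.*

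**Theorem 2.2 (Björklund and Husfeldt (2019))** *Given two pairs of vertices in an undirected graph, edge-disjoint paths of minimum total length joining them can be found, if they exist, in randomized polynomial time.*

Theorem 2.2 is our algorithms' only source of randomness. By repetition, we may assume that all calls to it succeed with high probability.

**Lemma 2.2** *Let $H$ have diameter at most $D$. Suppose there are four edge-disjoint paths from a vertex $c$ to vertices $z_1,\dots,z_4$, which need not be distinct. Then there are such paths with at most $(2D+2)^4$ edges in total.*

**Proof:** Join each $z_i$ to a new sink by an arc of capacity 1, and build an integral flow from $c$ by four augmentations. Fix a spanning tree of $H$ of depth at most $D$.

Suppose the current flow uses $L$ edges of $H$. Deleting them from the tree leaves at most $L+1$ subtrees, each of diameter at most $2D$. An augmenting path can be shortcut so that it visits each subtree in one stretch, along edges of that subtree. It then has at most $(L+1)(2D+1)$ edges of $H$. Hence each augmentation multiplies $L+1$ by at most $2D+2$. ■

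Two paths $Q,Q'$ can be *$R$-separated* if the following is possible. Remove one subpath, possibly with no edges, from each. Then close the two gaps by paths with at most $R$ edges in total, so that no edge is used twice overall.

An *$R$-variant* of $Q$ is a path with the same ends and at most $R$ edges outside $Q$. An $R$-separation yields two edge-disjoint $R$-variants. We can find one in randomized polynomial time by trying all choices of the removed subpaths, deleting the retained edges, and applying Theorem 2.2.

## 3 The lower bounds

From a point on the boundary of an equilateral triangle, drop perpendiculars to the other two sides. The resulting bent path has the same length for every starting point, and its two ends bisect the perimeter. Hence any two such paths cross. We draw these paths on the honeycomb, where almost every edge can serve as a crossing.

**Theorem 3.1** *For every positive multiple $N$ of 3, there is a planar graph of maximum degree 3, with $m=N(N+1)/2$ edges and $N$ pairs of unit weight, such that $\alpha=1$ and some fractional solution has $y^*=N/2$ and $d=N$.*

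**Proof:** Let $N=3h$. Consider the triangular grid of non-negative integer triples $(a_1,a_2,a_3)$ with sum $N$. Two triples are adjacent if one arises from the other by moving a unit between two coordinates. Put $L_i=2a_i+a_{i+1}$, with indices modulo 3. The three numbers $L_i$ are congruent modulo 3, and their common residue properly 3-colors the grid. Delete the points of residue 1, and call the remaining graph $G$.

The grid neighbors of a point alternate between the other two colors. Thus $G$ has maximum degree 3, and its vertices on the boundary of the triangle have degree at most 2. The $N(N+1)/2$ upward unit triangles partition the edges of the grid, and each contributes one edge to $G$.

Let $Z_i(c)$ be the subgraph induced by the vertices with $L_i\in\{3c-1,3c\}$. Along any edge, one of $L_1,L_2,L_3$ changes by 2. So each edge lies in at most two of these subgraphs.

For $0\le c<h$, define a path $P_c$ in two legs, the omitted coordinate being determined by the sum:

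- for $a_2=0,1,\dots,3c$, take $a_1=\lfloor(3c-a_2)/2\rfloor$;
- for $a_3=N-3c,\dots,1,0$, take $a_2=\lfloor(N+3c-a_3)/2\rfloor$.

The legs meet only at $(0,3c,N-3c)$, and have $N$ edges in total. The first lies in $Z_1(c)$ and the second in $Z_2(h+c)$. Applying the rotation $(a_1,a_2,a_3)\mapsto(a_3,a_1,a_2)$ once and twice gives $N$ paths in all. Their $2N$ legs are assigned to distinct subgraphs $Z_i(c)$, so each edge lies on at most two paths. Take the ends of these paths as the pairs, and give each path mass $1/2$.

It remains to show that $\alpha=1$. Number the boundary cyclically modulo $3N$, giving $(a_1,0,a_3)$, $(a_1,a_2,0)$ and $(0,a_2,a_3)$ the positions $a_1$, $N+a_2$ and $2N+a_3$. The $j$th rotation of $P_c$ has its ends at positions

$$\lfloor\theta\rfloor\quad\text{and}\quad\lfloor\theta+3N/2\rfloor,\qquad\text{where }\theta=\tfrac32(c+2hj).$$

The integers $c+2hj$ are distinct modulo $N$. So, before rounding, the ends are distinct multiples of $3/2$ arranged in antipodal pairs. Rounding preserves their distinctness and their cyclic order.

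By planarity, paths joining two different pairs must share a vertex. If the paths were edge-disjoint, this vertex would have degree at least 4, or would be a terminal of degree at least 3. Neither is possible. ■

For every $d\ge3$, the loss can therefore be $d/2-1$ or more. For every $m\ge6$, padding with unused edges shows that it can be $\sqrt{m/2}-2$ or more. Any number of disjoint copies of the example satisfy $\alpha=(2+2/N)(y^*)^2/m$.

The familiar affine-plane example shows that detours are needed to match these bounds.

**Proposition 3.1** *If $d-1$ is prime, there is a fractional solution with unit weights and value $d-1$, on paths of $d$ edges, every two of which share an edge.*

**Proof:** Put $q=d-1$. Take a path with $q+1$ links, one for each parallel class of the affine plane of order $q$. Replace each link by $q$ parallel edges, one for each line of its class. For each point, create a pair joining the two ends of the graph, and send mass $1/q$ along the lines through that point. Any two points lie on a common line. ■

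## 4 Flows whose paths cannot be separated

**Theorem 4.1** *There is an absolute constant $C$ such that the following holds for all $d\ge2$ and $\phi\in(0,1]$. Let $x$ be a flow of mass $a$, with edge loads at most 1, on paths of at most $d$ edges. Put $R=(C\phi^{-1}\log d)^4$. Suppose that no two of its paths, distinct or not, can be $R$-separated in the union of its paths. Then*

$$\mathcal E(x)\ge2a^2-Ca(1+\phi d\log d).$$

We cut the graph into pieces of small diameter. In a piece that behaves like a graph of degree 3, intersecting paths share about two edges or more on average. In any other piece, almost every pair with only one common edge could be separated.

### 4.1 Partitioning the graph

Any two paths share an edge, so $a\le d$. We may assume $a\ge1$, since otherwise the claim is trivial.

We first eliminate very small loads. Draw $d^5$ paths independently, in proportion to their masses, and give each draw mass $a/d^5$. The expected squared Euclidean distance between the old and new load vectors is at most $a^2d/d^5\le d^{-2}$. Fix a sample that meets this bound. Since $\mathcal E(x)\le ad\le d^2$, the energy changes by at most 3.

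From now on $x$ denotes this sample, and $\ell=\ell_x$. The graph, with vertex set $V$, is the union of the sampled paths. All edge loads lie in $[d^{-5},2]$.

Let $\mathrm{vol}(S)=\sum_{v\in S}\sum_{f\ni v}\ell(f)$, so that $\mathrm{vol}(V)\le2ad$. We partition $V$ into *pieces*, each identified with the subgraph it induces. An edge between two pieces is *cut*. Let $b(v)$ be the mass of the paths that end at $v$, plus the load of the cut edges at $v$. Extend $b$ additively to sets.

Start with a single piece. As long as possible, split a piece $H$ into non-empty parts $S,\bar S$ that satisfy one of the following:

**(S1)** $\delta_H(S)$ has total load less than $\phi\min\{\mathrm{vol}(S),\mathrm{vol}(\bar S)\}$;

**(S2)** $|\delta_H(S)|\le3$, $b(S)\ge24$ and $b(\bar S)\ge24$.

The function $b$ only increases during this process. Below, it has its final value.

**Lemma 4.1** *We have $b(V)=O(a(1+\phi d\log d))$. Every final piece is connected, with diameter at most $D=O(\phi^{-1}\log d)$.*

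**Proof:** Charge a split of type (S1) to the side of smaller volume, at the rate $\phi$ per unit of volume. Each vertex is charged at most $\log(2d^7)$ times. These splits therefore cut a total load of $O(\phi ad\log d)$.

By induction on the tree of splits, a set within which $j\ge1$ splits of type (S2) occur has $b$-value at least $24(j+1)$. So there are at most $b(V)/24$ such splits, and each adds at most 12 to $b(V)$. Hence

$$b(V)\le2a+O(\phi ad\log d)+b(V)/2.$$

In a final piece, (S1) does not apply. So a ball that holds at most half the volume of the piece grows in volume by a factor of at least $1+\phi$ when its radius increases by one. Any two balls of a suitable radius $O(\phi^{-1}\log d)$ therefore intersect. ■

Call a subset $S$ of a final piece $H$ *small* if $|\delta_H(S)|\le3$ and $b(S)<24$. A path that visits $S$ either ends in $S$ or uses an edge leaving $S$. Hence the paths that visit a small set have mass at most 30. Similarly, the paths that visit $H$ have mass at most $b(H)$.

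Call $H$ *cubic* if each of its vertices lies in a small set.

### 4.2 The two kinds of pieces

Let $\kappa_H(Q,Q')$ be the number of edges of $H$ common to $Q$ and $Q'$.

**Lemma 4.2** *Let $H$ be cubic, and let $I_H$ be the mass of the pairs with $\kappa_H\ge1$. Then*

$$\sum_{Q,Q'}x_Qx_{Q'}\,\kappa_H(Q,Q')\ge2I_H-120\,b(H).$$

**Proof:** Cover $H$ by small sets of minimum total size. For any two of them,

$$|\delta_H(A\setminus A')|+|\delta_H(A'\setminus A)|\le|\delta_H(A)|+|\delta_H(A')|\le6,$$

so one of the two differences is small. By minimality, the sets in the cover are disjoint. Call them *cells*.

A path *passes through* a cell $A$ if it visits $A$, has no end in $A$, and uses no cut edge incident to $A$. It then uses exactly two edges of $\delta_H(A)$. There are at most three choices for these two edges, and any two choices overlap.

For $j=1,2$, let $n_j(Q,Q')$ count the cells $A$ that both paths pass through while sharing exactly $j$ edges of $\delta_H(A)$. By Cauchy–Schwarz, pairs that make the same choice form at least a third of the mass of the pairs passing through a cell. Thus $\sum x_Qx_{Q'}n_1\le2\sum x_Qx_{Q'}n_2$. Also $2\kappa_H\ge n_1+2n_2$, since an edge borders at most two cells. Together these give

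$$\sum x_Qx_{Q'}\,\kappa_H\ge\sum x_Qx_{Q'}\,n_1. \tag{2}$$

Call a pair *exceptional* if both paths visit some cell and one of them does not pass through it. The paths that visit a cell $A$ without passing through it have mass at most $b(A)$. So the exceptional pairs have mass at most $60\,b(H)$.

Take any other pair with $\kappa_H\ge1$, and consider the first cell along $Q$ that $Q'$ also visits. The edge by which $Q$ enters this cell is not shared, so the edge by which it leaves is shared. At the last common cell the reverse holds. These two cells are therefore distinct, and $n_1\ge2$. Now apply (2). ■

**Lemma 4.3** *Suppose $H$ is not cubic. The pairs that share exactly one edge, this edge lying in $H$, have mass $O(b(H))$.*

**Proof:** Let $c$ be a vertex of $H$ that lies in no small set. Every $A\subseteq H\setminus\{c\}$ with $|\delta_H(A)|\le3$ is small. Indeed, (S2) does not apply, so either $A$ or its complement is small, and the complement contains $c$.

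For $z\in H$, let $U(z)$ be the union of the connected sets $A$ of this kind that contain $z$. By Theorem 2.1, $U(z)$ is covered by at most 64 small sets. It is therefore visited by paths of mass $O(1)$.

Consider a pair $(Q,Q')$ as in the statement. Let $s,t$ be the first and last vertices of $Q$ in $H$, and let $s',t'$ be those of $Q'$. We claim that $Q'$ visits $U(s)\cup U(t)$. This proves the lemma, since the possible paths $Q$ have mass at most $b(H)$.

Suppose the claim fails. We find edge-disjoint $(s,t)$- and $(s',t')$-paths in $H$ with at most $(2D+2)^4$ edges in total. Count the four vertices $s,t,s',t'$ with multiplicity. There are two cases.

(i) Every $A\subseteq H\setminus\{c\}$ contains at most $|\delta_H(A)|$ of them. By Menger's theorem, there are edge-disjoint paths from $c$ to all four. Shorten these by Lemma 2.2, and join them in pairs at $c$.

(ii) Some such $A$ contains more than $|\delta_H(A)|$ of them. Passing to a component, we may take $A$ to be connected. Then $1\le|\delta_H(A)|\le3$. Since the claim fails, $A$ cannot meet both $\{s,t\}$ and $\{s',t'\}$. So it contains exactly one of these pairs, and $\delta_H(A)$ is a single edge. Shortest $(s,t)$- and $(s',t')$-paths in $H$ lie on opposite sides of this edge.

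In either case, substitute the new paths into $Q$ and $Q'$. The retained parts contain no edge of $H$, and hence no common edge. For $C$ large enough this is an $R$-separation, a contradiction. ■

**Proof of Theorem 4.1:** Let $I$ be the mass of the pairs that share an edge in some cubic piece. By Lemma 4.2, these pairs contribute at least $2I-120\,b(V)$ to the energy.

Every other pair shares at least two edges, unless its only common edge is cut or lies in a non-cubic piece. Pairs that share a cut edge have mass at most $\sum_{f\text{ cut}}\ell(f)^2\le b(V)$. The remaining exceptions have mass $O(b(V))$, by Lemma 4.3. The energy is thus at least $2a^2-O(b(V))$. Apply Lemma 4.1, and recall that sampling changed the energy by at most $3\le3a$. ■

This already determines the unweighted integrality gap to within an additive constant.

**Corollary 4.1** *For unit weights, the largest integrality gap on graphs with $m$ edges is $\sqrt{m/2}+O(1)$.*

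**Proof:** Section 3 gives the lower bound. If $\alpha\ge2$, then Lemma 2.1(ii) and (1) give $(y^*)^2\le\alpha(m+y^*)$. So $y^*/\alpha\le\sqrt{m/\alpha}+1\le\sqrt{m/2}+1$.

If $\alpha=1$, no two flow paths can be separated at all. Apply Theorem 4.1 with $d=m+1$ and $\phi=1/(d\log d)$. Together with (1), it gives $2(y^*)^2-2Cy^*\le m+y^*$. ■

## 5 Matching rounding algorithms

Put $\xi=d^{5/6}$ and $\phi=d^{-1/5}$. In Sections 5.1 and 5.2, we take $d$ so large that both $R$ and $C(1+\phi d\log d)$ in Theorem 4.1 are at most $\xi$.

### 5.1 Unit weights

**Lemma 5.1** *Let $\nu$ be a fractional solution on paths of at most $d$ edges. In randomized polynomial time, we can find flow paths $P_1,\dots,P_r$ of $\nu$ and edge-disjoint $\xi$-variants $\hat P_1,\dots,\hat P_r$ of them, such that*

$$2|\nu|\le\sum_{i=1}^r\big(\ell_\nu(P_i)+3\xi\big). \tag{3}$$

**Proof:** Define the *surplus* of a path $P$ by

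$$\omega(P)=\sum_Q\nu_Q\max\{|P\cap Q|-1,\,0\}.$$

The flow paths that share an edge with $P$ have mass exactly $\ell_\nu(P)-\omega(P)$.

Start with the empty routing. Make the following moves for as long as one is possible, always keeping the routes edge-disjoint:

**(M1)** add a flow path;

**(M2)** replace one route by two routes obtained by $\xi$-separating two flow paths;

**(M3)** replace one route by a flow path whose surplus is larger by at least 1.

There are at most $k$ moves of the first two kinds. A route has surplus between 0 and $2d$, so at most $2dk$ moves (M3) occur in succession. The running time is therefore polynomial.

At the end, every flow path shares an edge with some route. Let $\mathcal Q_i$ consist of the flow paths for which $\hat P_i$ is the only such route, and let $a_i$ be its mass. Then

$$2|\nu|\le\sum_i\big(\ell_\nu(\hat P_i)-\omega(\hat P_i)+a_i\big), \tag{4}$$

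because the right side counts each flow path at least twice.

Suppose $a_i>0$. The union of the paths in $\mathcal Q_i$ is edge-disjoint from all routes other than $\hat P_i$. Since (M2) is impossible, Theorem 4.1 applies to $\mathcal Q_i$, and bounds its energy from below by $2a_i^2-\xi a_i$. Consequently,

$$\sum_{Q\in\mathcal Q_i}\nu_Q\,\omega(Q)\ge a_i^2-\xi a_i.$$

So some $Q\in\mathcal Q_i$ has surplus at least $a_i-\xi$. Since (M3) is impossible, $\omega(\hat P_i)\ge a_i-\xi-1$. This inequality also holds when $a_i=0$. Substitute it into (4), and use $\ell_\nu(\hat P_i)\le\ell_\nu(P_i)+\xi$. ■

Since $\ell_\nu(P_i)\le d$, and Lemma 2.1(i) handles bounded $d$, we obtain the following.

**Theorem 5.1** *For unit weights, a fractional solution can be rounded in randomized polynomial time with loss at most $d/2+O(d^{5/6})$, using routes of at most $d+O(d^{5/6})$ edges.*

### 5.2 Arbitrary weights

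We apply Lemma 5.1 repeatedly, to express almost all of the flow as a combination of routings. The parameter $\Lambda$ below is needed in Section 5.3.

**Theorem 5.2** *Fix $\epsilon>0$, and let $d\ge d_0(\epsilon)$. Let $x$ be a fractional solution whose paths $P$ have at most $d$ edges and satisfy $\ell_x(P)\le\Lambda$. In randomized polynomial time, we can find a routing by $\xi$-variants of flow paths whose weight $W$ satisfies*

$$w(x)\le(\Lambda/2+\epsilon d)\,W.$$

*In particular, taking $\Lambda=d$, the loss is at most $(1/2+\epsilon)d$.*

**Proof:** We may assume $\Lambda\le d$. Let $J$ be a large integer depending on $\epsilon$. Put $\eta=1/J$ and $T=(\Lambda+\eta d)/2\le d$.

First suppose that all weights lie within a factor of $J^J$. We maintain a time $t\le T$ and a vector $z\le x$, both initially zero. Call a flow path $Q$ *active* if $z_Q<x_Q$, and put

$$g(Q)=\max\{2t-\ell_z(Q),\,0\},\qquad \Psi=\sum_{Q\text{ active}}x_Q\,g(Q)^2.$$

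In each step, apply Lemma 5.1 to the flow $\nu\le x$ given by $\nu_Q=x_Qg(Q)/(2d)$ on the active paths. Record the resulting routing, which is empty if $\nu=0$. Then increase $t$ and $z_{P_1},\dots,z_{P_r}$ by the largest $\tau\le(dk)^{-2}$ that keeps $t\le T$ and $z\le x$. We reach $t=T$ in polynomially many steps.

In one step, $2t-\ell_z(Q)$ changes by $\tau\sigma_Q$, where $\sigma_Q=2-\sum_i|P_i\cap Q|$ and $|\sigma_Q|\le dk$. Paths that become inactive only decrease $\Psi$. By (3), $\Psi$ increases by at most

$$4d\tau\Big(2|\nu|-\sum_i\ell_\nu(P_i)\Big)+\tau^2(dk)^2|x|\;\le\;12d\xi\,\tau r+\tau|x|.$$

The sum of $\tau r$ over all steps is $|z|\le|x|$. So $\Psi\le13d\xi|x|$ at the end.

A path that is still active at the end has $g(Q)\ge2T-\Lambda=\eta d$. These paths thus have mass at most $13\xi|x|/(\eta^2d)$. For $d$ large in terms of $J$, they carry at most an $\eta$ fraction of the value. Hence $w(z)\ge(1-\eta)w(x)$. Now $w(z)$ is the sum over all steps of $\tau$ times the weight of the recorded routing. So the best recorded routing has weight at least $(1-\eta)w(x)/T$.

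For general weights, assign a path to level $j$ if its weight lies in $(J^{-j-1},J^{-j}]$. Delete the levels in the residue class modulo $J$ of least value, losing at most $\eta\,w(x)$. The remaining levels form groups in which the weights lie within a factor of $J^J$. Weights in different groups differ by a factor of at least $J$.

Process the groups from heaviest to lightest. Before each group, delete the edges of the routes already chosen, together with the flow paths that use them. A route of weight $w$ has at most $2d$ edges, so it deletes value at most $2\eta dw$ from later groups. The total weight $W$ therefore satisfies

$$(1-\eta)\,w(x)\le\frac{TW}{1-\eta}+2\eta dW.$$

This gives the theorem when $J$ is large enough. ■

### 5.3 Parametrization by $m$

The number of edges controls only the average of $\ell_x(P)$. We therefore re-weight the flow before applying Theorem 5.2.

**Theorem 5.3** *Fix $\epsilon>0$. If $m/y^*\ge\Lambda_0(\epsilon)$, a routing of weight at least $(2-\epsilon)(y^*)^2/m$ can be found in randomized polynomial time.*

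**Proof:** Put $\Lambda=m/y^*$, and let $1/\eta$ be a large integer. Suppose the paths with at most $\sqrt\Lambda$ original edges carry value at least $\eta y^*$. Then Lemma 2.1(i) gives weight at least $\eta y^*/(\sqrt\Lambda+1)\ge2y^*/\Lambda$, and we are done.

Otherwise delete these paths. Delete also the paths with more than $\Lambda/\eta$ original edges, whose mass is at most $\eta y^*$. The remaining flow $x$ has value $y'\ge(1-2\eta)y^*$ and mass at most $m/\sqrt\Lambda$. By (1), its energy is at most $m'=(1+\eta)m$. Put $\Lambda'=m'/y'$.

Let $\Phi_j$ be the optimum of the concave quadratic program

$$\text{maximize}\quad2\Lambda'w(\nu)-\mathcal E(\nu)\qquad\text{subject to}\quad0\le\nu\le(1+\eta)^jx.$$

Taking $\nu=x$ shows that $\Phi_0\ge m'$. Hence some $j\le\eta^{-2}$ has either $\Phi_j\ge2m'$ or $\Phi_{j+1}\le\Phi_j+\eta^2m'$. Compute an optimal $\nu$ for this $j$, and put $A=\Lambda'w(\nu)$.

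In the first case, $A\ge m'$. In the second, $(1+\eta)\nu$ is feasible for index $j+1$. Together with $\Phi_j\ge m'$, this gives

$$2A-\eta m'\le(2+\eta)\,\mathcal E(\nu)\le(2+\eta)(2A-m'),$$

so $A\ge m'/(1+\eta)$. In both cases, $w(\nu)\ge y'/(1+\eta)$.

By optimality, the partial derivative $2\Lambda'w_P-2\ell_\nu(P)$ is non-negative whenever $\nu_P>0$. So $\ell_\nu(P)\le\Lambda'$ for all flow paths of $\nu$.

Let $K=(1+\eta)^j$, which is bounded in terms of $\eta$. Apply Theorem 5.2 to $\nu/K$, with $d=\lceil\Lambda/\eta\rceil+1$ and accuracy $\eta^2/K$. We obtain

$$w(\nu)\le(\Lambda'/2+\eta^2d)\,W=(1/2+O(\eta))\,\Lambda W.$$

Taking $\eta$ small completes the proof. ■

**Corollary 5.1** *For every fixed $\epsilon>0$ and all large $m$, any weighted fractional solution can be rounded in randomized polynomial time with loss at most $(1+\epsilon)\sqrt{m/2}$.*

**Proof:** If $y^*\le\sqrt{m/2}$, route one pair of weight 1. If $y^*>\sqrt{m/2}$ and $m/y^*\ge\Lambda_0$, use Theorem 5.3. Otherwise, the paths with at most $2\Lambda_0$ original edges carry at least half the value, and Lemma 2.1(i) has constant loss. ■

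### 5.4 Uniform-capacity unsplittable flow

In a fractional solution of the UCUFP, the constraint for edge $f$ is $\sum_{P\ni f}\rho_Px_P\le1$.

We use a result of Bansal et al. (2012). Consider a 0–1 packing program with at most $d$ nonzero entries per column, each at most $1/B$ times the right-hand side of its row, where $B$ is a positive integer. Its fractional solutions can be rounded in randomized polynomial time with loss $O(d^{1/B})$. For demands at most $1/B$ and fixed $B$, this gives loss $O(d^{1/B})$ for the UCUFP: allow each pair $B$ paths in the program, and afterwards keep one.

**Theorem 5.4** *For the weighted UCUFP, the worst-case loss is $(1+o(1))d$ in terms of $d$, and $(1+o(1))\sqrt{2m}$ in terms of $m$.*

**Proof:** For the lower bounds, give every pair in Theorem 3.1 demand $1/2+\eta$. Still $\alpha=1$, but now each path can have mass $1/(1+2\eta)$. The value tends to $N$ as $\eta\to0$.

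For the upper bounds, first take the pairs with demand more than $1/2$. Halving their masses gives a fractional solution of the edge-disjoint problem. By Theorem 5.2 and Corollary 5.1, their value is at most $(1+o(1))d\,\alpha$, and at most $(1+o(1))\sqrt{2m}\,\alpha$.

The other pairs have value $O(\sqrt d)\,\alpha$, which proves the bound in terms of $d$. For the bound in terms of $m$, divide their flow paths into three parts:

- Paths with demand at most $1/3$ have value $O(m^{1/3})\,\alpha$, since $d\le m$.
- The remaining paths with at most $m^{2/3}$ edges have value $O(m^{1/3})\,\alpha$, by the case $B=2$.
- All other paths have total mass at most $3m^{1/3}\le3m^{1/3}\alpha$. ■

## 6 Conclusions

We have found the exact leading terms of the three rounding bounds for edge-disjoint paths in undirected graphs. A single planar family of maximum degree 3 is asymptotically extremal for all three.

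Our upper bounds do not cover directed graphs, vertex-disjoint paths, or unsplittable flow with general capacities. Our routes may also be slightly longer than the flow paths, so the constant remains undetermined when the length bound $d$ must be obeyed strictly. Finally, we have not tried to optimize the lower-order terms, and the thresholds implicit in Section 5 are very large. In view of Corollary 4.1, it is natural to ask whether the loss is in fact $d/2+O(1)$.
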